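# Exact uniform rates for sequential kernel embedding at every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Xu and Gretton estimate mediated and two-period dose response curves by chaining kernel ridge regressions. In their uniform rate each regression contributes $n^{-(c-1)/\{2(c+1/b)\}}$, where $c$ measures smoothness and $b$ measures eigenvalue decay. For finite dimensional doses, we show that smaller penalties reduce this contribution to $n^{-(c-1)/(2c)}$, without eigenvalue decay or Hilbert–Schmidt assumptions. For $T$ periods, we show that the worst case uniform risk has exact order $\min\{1,\sum_{t\le T}n^{-(c_t-1)/(2c_t)}\}$, with no logarithmic factors and with constants free of $T$. The upper bound needs no mixing, stability or quantitative overlap condition, and the lower bound applies to all estimators. When overlap does hold, the same penalties give rates that can approach $n^{-1/2}$.

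## 1 Introduction

This paper concerns how accurately a dose response curve can be learned, uniformly over doses, when a continuous treatment acts through variables measured after it. In mediation analysis the curve is $\theta_0^{ME}(d,d')=E[Y^{\{d',M^{(d)}\}}]$, the mean outcome under dose $d'$ when the mediator behaves as it would under dose $d$. With time-varying treatments the curve is $\theta_0^{GF}(d_{1:T})=E\{Y^{(d_{1:T})}\}$. For instance, $d_t$ may be hours of job training in year $t$. An analyst who picks a training schedule after seeing the estimates needs a guarantee for all schedules at once.

Singh, Xu and Gretton (2021), hereafter SXG, estimate these curves by sequential kernel embedding. One kernel ridge regression learns the conditional law of the intermediate variable, and a second learns the outcome. Their main results, Theorems 4.2 and 5.2, cover mediation and $T=2$, and state that

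$$
\|\hat\theta-\theta_0\|_\infty=O_p\Big(n^{-\frac12\frac{c_1-1}{c_1+1/b_1}}+n^{-\frac12\frac{c_2-1}{c_2+1/b_2}}\Big). \tag{1}
$$

Here $c_t\in(1,2]$ is the smoothness of regression $t$, and $b_t\ge1$ is its rate of eigenvalue decay. SXG describe an estimator for $T>2$ but give no rate for it.

There are two obstacles to a sharp theory. The bound (1) comes from the error of each regression in the norm of its reproducing kernel Hilbert space (RKHS). That norm charges for every direction in the feature space, although the curve uses few of them. Moreover, iterating such a bound multiplies $T$ operator norms, and the supremum runs over a set whose dimension grows with $T$. We therefore ask: what is the best uniform rate under this kind of smoothness, as a function of both $n$ and $T$?

The answer is

$$
\min\Big\{1,\ \sum_{t=1}^T n^{-\frac{c_t-1}{2c_t}}\Big\}. \tag{2}
$$

Our contribution has three parts.

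First, we show that the estimators of SXG attain (2) once their penalties are reduced (Theorems 4.1 and 5.1). Both exponents in (1) improve for all finite $b_1,b_2$. We drop the eigenvalue decay and Hilbert–Schmidt assumptions. We add one assumption: the doses of interest form a bounded Euclidean set on which the feature map is Hölder continuous.

Second, we prove (2) for every horizon, with a constant that does not depend on $T$ (Theorem 5.2). The smoothness assumption, imposed one period at a time, turns out to prevent both exponential growth of errors and any loss from the dimension of the dose sequence.

Third, we prove matching lower bounds, which hold however fast the eigenvalues decay. The least favorable laws have weak overlap. Under strong overlap, the same penalties give faster rates, which can pass the $n^{-1/4}$ limit of (1) (Theorem 6.1).

## 2 Related work

The estimands go back to Robins (1986) and Pearl (2001). The closest work is SXG, whose two-period estimators we use. Their rate combines the RKHS norm rates of Fischer and Steinwart (2020) and Li et al. (2022). For continuous treatments, Xu et al. (2021) and Zenati et al. (2025) give pointwise inference on mediated effects under rate conditions on nuisances that include conditional densities.

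For a single regression, it is well known that a linear functional can be learned faster than the whole function, typically by undersmoothing. See Hirshberg et al. (2019), Singh (2021), Mou et al. (2023) and Tuo and Zou (2024). Kim and Wang (2026) obtain minimax rates for a time-fixed dose response under overlap, governed by the dose kernel alone. Our one-step bound (Lemma A.3) and our use of overlap follow this line of reasoning. Our concern is the composition of many such steps, uniformly over dose sequences.

Our long horizon estimator composes the transition embeddings of Grünewälder et al. (2012). It is a kernel form of fitted Q-evaluation, and Rutgers and Singh (2026) relate such recursions to balancing weights. The martingale structure that makes sample splitting unnecessary appears in Duan et al. (2020) and Viviano and Bradic (2021). For one target policy, Wang et al. (2024) give horizon-explicit sieve rates under coverage conditions, and Li and Jiang (2026) give a data dependent, dimension-free bound. Inzerilli et al. (2023) control long term kernel forecasts of an ergodic system through bounds on operator powers. We derive the needed power bound from smoothness. To our knowledge, the rate (2) is new for these curves.

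## 3 RKHS assumptions

We observe $n\ge2$ independent and identically distributed units. Each variable has a separable RKHS and a measurable feature map, always written $\phi$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal L_2}$ is the Hilbert–Schmidt norm.

**Assumption 3.1 (Boundedness).** Every feature vector has norm at most one, and $|Y|\le1$.

**Assumption 3.2 (Finite dimensional doses).** Curves are evaluated at doses in a bounded set $\mathcal D\subset\mathbb R^q$. On this set, $\|\phi(d)-\phi(d')\|\le C_{\mathcal D}|d-d'|^\kappa$ for some $\kappa\in(0,1]$.

Gaussian and Matérn kernels satisfy Assumption 3.2. It places no restriction on mediators or covariates. Some condition on the doses is needed to separate the supremum norm from the RKHS norm, because the two coincide for the linear kernel on the unit ball of a Hilbert space.

Our estimators are built from regressions of a response $y$, which is either $Y$ or a feature vector, on a product feature $z=\phi(W)$. Let $\Sigma=E(z\otimes z)$, and let $\hat\Sigma$ be its sample analogue. Kernel ridge regression is

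$$
\hat A=\Big(\frac1n\sum_{i=1}^n y_i\otimes z_i\Big)(\hat\Sigma+\lambda)^{-1}.
$$

**Assumption 3.3 (Smoothness of order $c$).** There is an operator $A$ with $E(y\mid W=w)=A\phi(w)$ for every $w$. Moreover, $A=G\Sigma^{(c-1)/2}$ for some $G$ with $\|G\|\le R$.

SXG assume this with $G$ Hilbert–Schmidt. They also assume that the $j$th eigenvalue of $\Sigma$ is $O(j^{-b})$.

Throughout, $R\ge1$, and regression $t$ has order $c_t\in[\underline c,2]$ with $\underline c>1$. We set

$$
\lambda_t=n^{-1/c_t},\qquad \varepsilon_t=(n\lambda_t)^{-1/2}=n^{-(c_t-1)/(2c_t)}. \tag{3}
$$

The letter $C$ denotes constants that depend only on $R$, $\underline c$, $q$, $\kappa$, $C_{\mathcal D}$ and the diameter of $\mathcal D$. Final estimates are truncated to $[-1,1]$, which lets us state bounds in expectation.

## 4 Mediated response curves

### 4.1 The mediation formula and its embedding

Let $\gamma_0(d,m,x)=E(Y\mid D=d,M=m,X=x)$. Under the standard identifying assumptions (SXG, Lemma 4.1),

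$$
\theta_0^{ME}(d,d')=\int\gamma_0(d',m,x)\,\mathrm dP(m\mid d,x)\,\mathrm dP(x).
$$

Here and below, we take the identifying formula as the definition of the target.

**Algorithm 4.1 (Mediated response; SXG).** Regress $\phi(M)$ on $\phi(D)\otimes\phi(X)$ with penalty $\lambda_1$ to obtain $\hat\mu_m(d,x)$. Regress $Y$ on $\phi(D)\otimes\phi(M)\otimes\phi(X)$ with penalty $\lambda_2$ to obtain $\hat\gamma$. Return

$$
\hat\theta^{ME}(d,d')=\frac1n\sum_{i=1}^n\big\langle\hat\gamma,\ \phi(d')\otimes\hat\mu_m(d,X_i)\otimes\phi(X_i)\big\rangle .
$$

### 4.2 Exact uniform rate

**Theorem 4.1 (Mediated response curves).**

1. Suppose Assumptions 3.1 and 3.2 hold, and the two regressions satisfy Assumption 3.3 with orders $c_1,c_2$. With the penalties (3),
$$E\|\hat\theta^{ME}-\theta_0^{ME}\|_\infty\le C(\varepsilon_1+\varepsilon_2).$$
2. There are fixed kernels and an absolute constant $R_0$ with the following property. For all $R\ge R_0$, $n$, $c_1$ and $c_2$, every estimator $\check\theta$ satisfies
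$$\sup_P E\|\check\theta-\theta_0^{ME}\|_\infty\ge(\varepsilon_1+\varepsilon_2)/64,$$
where $P$ ranges over the laws in part 1. The bound remains true over the laws that also satisfy every assumption of SXG's Theorem 4.2, for any given $b_1,b_2$.

Upper bounds are proved in Appendix A and lower bounds in Appendix B. Total, direct and indirect responses are differences of values of $\theta_0^{ME}$, so they inherit the upper bound.

When $c_t=2$ and $b_t=1$, the rate improves from $n^{-1/6}$ to $n^{-1/4}$. For a Sobolev RKHS of order $s$ and a regression of smoothness $s_0\in(s,2s]$, the exponent $(s_0-s)/\{2s_0+\dim(W)\}$ becomes $(s_0-s)/(2s_0)$.

## 5 Time-varying response curves

### 5.1 Two periods

With $\gamma_0$ now the regression of $Y$ on $(D_1,D_2,X_1,X_2)$, the g-formula is

$$
\theta_0^{GF}(d_1,d_2)=\int\gamma_0(d_1,d_2,x_1,x_2)\,\mathrm dP(x_2\mid d_1,x_1)\,\mathrm dP(x_1).
$$

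**Algorithm 5.1 (Two-period response; SXG).** Regress $\phi(X_2)$ on $\phi(D_1)\otimes\phi(X_1)$ with penalty $\lambda_1$ to obtain $\hat\mu_{x_2}$. Regress $Y$ on $\phi(D_1)\otimes\phi(D_2)\otimes\phi(X_1)\otimes\phi(X_2)$ with penalty $\lambda_2$ to obtain $\hat\gamma$. Return

$$
\hat\theta^{GF}(d_1,d_2)=\frac1n\sum_{i=1}^n\big\langle\hat\gamma,\ \phi(d_1)\otimes\phi(d_2)\otimes\phi(X_{1i})\otimes\hat\mu_{x_2}(d_1,X_{1i})\big\rangle .
$$

**Theorem 5.1 (Two-period response curves).** Both parts of Theorem 4.1 hold for $\theta_0^{GF}(d_1,d_2)$ and Algorithm 5.1, with SXG's Theorem 5.2 in place of their Theorem 4.2.

**Remark 5.1 (Other targets).** The upper bounds extend, in the $O_p$ sense and without truncation, to the related estimators of SXG. For incremental responses, $\nabla\phi$ should also satisfy Assumption 3.2. Under distribution shift, $\lambda_1$ and $\varepsilon_1$ are computed from the size of the independent sample from the shifted population. For embeddings of counterfactual distributions, $\phi(Y)$ replaces $Y$. See Appendix A.3.

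### 5.2 Sequential kernel embedding over many periods

Let the state $S_t$ be a function of $(X_{1:t},D_{1:(t-1)})$, and put $S_{T+1}=Y$. Suppose the law of $S_{t+1}$ given $(X_{1:t},D_{1:t})$ depends only on $(D_t,S_t)$. The g-formula is then

$$
\theta_0^{GF}(d_{1:T})=\int s_{T+1}\ \mathrm dP(s_1)\prod_{t=1}^T\mathrm dP(s_{t+1}\mid d_t,s_t).
$$

Transitions, state spaces and state kernels may change with $t$. Treatment assignment may depend on the whole past. The full history is always a valid state, although Assumption 3.3 with a common $R$ becomes more demanding when the state grows.

For $t<T$, regression $t$ has response $\phi(S_{t+1})$ and regressor $\phi(D_t)\otimes\phi(S_t)$. Regression $T$ has response $Y$. Composing the fitted regressions gives a closed form.

**Algorithm 5.2 (Response at horizon $T$).** Let $K_{D_tD_t}$ and $K_{S_tS_t}$ be the kernel matrices, let $K_{D_td}$ have entries $k(D_{ti},d)$, and let $\odot$ be the elementwise product. Start from $w_0=(1/n,\dots,1/n)^\top$, and for $t=1,\dots,T$ compute

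$$
w_t=(K_{D_tD_t}\odot K_{S_tS_t}+n\lambda_tI)^{-1}\{K_{D_td_t}\odot(K_{S_tS_t}w_{t-1})\}.
$$

Return $\hat\theta^{GF}(d_{1:T})=Y^\top w_T$.

### 5.3 Exact uniform rate in the sample size and horizon

**Theorem 5.2 (Response curves at every horizon).**

1. Suppose Assumptions 3.1 and 3.2 hold, and regression $t$ satisfies Assumption 3.3 with order $c_t$ for $t=1,\dots,T$. With the penalties (3), for all $n$ and $T$,
$$
E\sup_{d_{1:T}\in\mathcal D^T}\big|\hat\theta^{GF}(d_{1:T})-\theta_0^{GF}(d_{1:T})\big|\le C\min\Big(1,\sum_{t=1}^T\varepsilon_t\Big).
$$
2. Take the kernels of Theorem 4.1, part 2, and $R\ge R_0$. For all $n$, $T$ and $(c_t)$, every estimator $\check\theta$ satisfies
$$
\sup_PE\|\check\theta-\theta_0^{GF}\|_\infty\ge\frac3{64}\min\Big(1,\sum_{t=1}^T\varepsilon_t\Big),
$$
where $P$ ranges over the laws in part 1. This holds even if doses are randomized with known positive densities and every $\Sigma_t$ has rank six.

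With a common order $c$, uniform consistency over this class is therefore possible if and only if $T=o\{n^{(c-1)/(2c)}\}$. Accuracy $\delta$ requires a sample size of order $(T/\delta)^{2c/(c-1)}$.

**Remark 5.2 (Technical contribution).** Assumption 3.3 has two consequences for long products of transition operators. Conditional expectations do not increase the supremum norm, and interpolating between this fact and smoothness bounds every product by $R^{1/(\underline c-1)}$ rather than $R^T$. In addition, any $\lceil1/(\underline c-1)\rceil$ consecutive transitions compose to a Hilbert–Schmidt operator. We expand each period's error backward in time until such a run of true transitions appears. The supremum over all earlier doses then costs only a Hilbert–Schmidt norm.

## 6 Faster rates under overlap

The bounds so far allow arbitrarily weak overlap. We now show that the same penalties exploit overlap when it is present.

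In each of the three algorithms, split the regressor of stage $t$ into its doses and its remaining variables. Let $P_t$ be their observed joint law. Let $Q_t$ be the law of the remaining variables in the identifying formula. For mediation, $Q_1=P(x)$ and $Q_2=P(m\mid d,x)P(x)$, and the two-period case is analogous. For Algorithm 5.2, $Q_t$ is the law of $S_t$ under the doses $d_{1:(t-1)}$.

**Assumption 6.1 (Overlap).** There are probability measures $\nu_t$ on the doses of stage $t$, and $\Lambda\ge1$, such that $\nu_t\otimes Q_t\le\Lambda P_t$ for every stage and every dose sequence.

Let $\Sigma_{\nu_t}$ be the second moment operator of the stage $t$ dose feature under $\nu_t$. Define

$$
N=\max\Big\{1,\ \max_t\sup_d\big\langle\phi(d),(\Sigma_{\nu_t}+\lambda_t)^{-1}\phi(d)\big\rangle\Big\},
$$

which does not involve the covariates. By Assumption 3.2, there is a rounding map $\pi:\mathcal D\to\mathcal D$ that takes at most $n^C$ values and satisfies $\|\phi(d)-\phi(\pi d)\|\le n^{-1/2}$. We apply it to each dose in a sequence.

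**Theorem 6.1 (Adaptation to overlap).** Add Assumption 6.1 to the conditions of any of the preceding upper bounds, with $T=2$ for mediation. There is a constant $C$ such that, if $CT\sqrt{\log n}\,\max_t\varepsilon_t\le1$, then

$$
E\|\hat\theta\circ\pi-\theta_0\|_\infty\le CT\sqrt{\frac{\Lambda N\log n}{n}} .
$$

For example, consider Algorithm 4.1 or 5.2 with $\mathcal D=[0,1]^q$, uniform $\nu_t$, a common order $c$, and a Sobolev dose kernel of order $s>q/2$. The Gagliardo–Nirenberg inequality $\|g\|_\infty\lesssim\|g\|_{L^2}^{1-q/(2s)}\|g\|_{H^s}^{q/(2s)}$ gives $N\lesssim n^{q/(2sc)}$. For fixed $\Lambda$, the rate is then

$$
T\sqrt{\log n}\;n^{-\frac12+\frac q{4sc}} .
$$

For a scalar dose and $s=c=2$, the exponent is $7/16$ in any covariate dimension.

## 7 Discussion

For finite dimensional doses, the worst case uniform error of sequential kernel embedding is a sum of one term per period. Each term depends on smoothness and not on effective dimension.

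Several questions remain. As in SXG, the penalties use the smoothness orders. Our lower bounds concern particular kernels, so other kernels and designs may allow faster rates, as Theorem 6.1 illustrates. We do not claim that Theorem 6.1 is optimal. Finally, our suprema cover fixed dose sequences and not policies that respond to covariates.

## References

Duan, Y., Jia, Z. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.

Engl, H., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.

Grünewälder, S., Lever, G., Baldassarre, L., Pontil, M. and Gretton, A. (2012). Modelling transition dynamics in MDPs with RKHS embeddings. *ICML*.

Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

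Inzerilli, P., Kostic, V., Lounici, K., Novelli, P. and Pontil, M. (2023). Consistent long-term forecasting of ergodic dynamical systems. arXiv:2312.13426.

Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.

Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

Pearl, J. (2001). Direct and indirect effects. *UAI*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

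Rutgers, W. and Singh, R. (2026). Generated outcomes as generated regressors: Equivalences in recursive causal estimation. arXiv:2606.29009.

Singh, R. (2021). Kernel ridge Riesz representers. arXiv:2102.11076.

Singh, R., Xu, L. and Gretton, A. (2021). Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950, version of March 2025.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing. arXiv:2103.01280.

Wang, J., Qi, Z. and Wong, R. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. arXiv:2406.10438.

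Xu, Y., Sani, N., Shpitser, I. and Ghassami, A. (2021). Multiply robust causal mediation analysis with continuous treatments. arXiv:2105.09254.

Zenati, H., Abécassis, J., Josse, J. and Thirion, B. (2025). Double debiased machine learning for mediation analysis with continuous treatments. arXiv:2503.06156.

## A Upper bound proofs

We (i) write the three estimators in a common form, (ii) prove five lemmas, and (iii) prove the main results.

### A.1 A common representation

Stage $t\in\{1,\dots,T\}$ has regressor $z_t\in\mathcal H_t$, response $y_t$, and operators $A_t$ and $\hat A_t$. Note that $\|A_t\|\le R$, because $\operatorname{tr}\Sigma_t\le1$. Add a stage $0$ with $z_0=1\in\mathbb R$, $\lambda_0=0$ and $\varepsilon_0=n^{-1/2}\le\varepsilon_1$. Then $A_0=E(y_0)$, and $\hat A_0$ is the sample mean. The initial response $y_0$ and the dose features $v_t$ are as follows.

| Algorithm | $y_0$ | Dose features |
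|---|---|---|
| 4.1 | $\phi(X)\otimes\phi(X)$ | $v_1=\phi(d)$, $v_2=\phi(d')$ |
| 5.1 | $\phi(X_1)\otimes\phi(X_1)$ | $v_1=\phi(d_1)$, $v_2=\phi(d_1)\otimes\phi(d_2)$ |
| 5.2 | $\phi(S_1)$ | $v_t=\phi(d_t)$ |

Let $V_t$ be the set of values of $v_t$, and let $J_tu=v_t\otimes u$. Define

$$
m_0=1,\qquad u_t=A_tm_t,\qquad m_{t+1}=J_{t+1}u_t. \tag{4}
$$

An operator acts as the identity on any additional tensor factor, and factors are reordered as needed. In the first two rows, $A_1$ thus leaves one copy of the baseline feature untouched.

Exchanging integrals with bounded linear maps gives $\theta_0=u_T$. It also shows that $m_t$ and $u_t$ are means of vectors of norm at most one, so $\|m_t\|,\|u_t\|\le1$. Running (4) with $\hat A_t$ gives the estimator before truncation.

Let $\mathcal F_t$ be generated by the regressor variables of stages $1,\dots,t$ for all units. Let $\mathcal F_0$ be trivial, and let $\mathcal F_{T+1}$ also include the outcomes. The residuals $\zeta_{ti}=y_{ti}-A_tz_{ti}$ are $\mathcal F_{t+1}$-measurable and have norm at most two. Given $\mathcal F_t$, the units are independent and these residuals are centered.

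Define

$$
\Omega_t=\{\Sigma_t+\lambda_t\preceq2(\hat\Sigma_t+\lambda_t)\}\in\mathcal F_t,\qquad \Xi_t=1_{\Omega_t}(\hat A_t-A_t).
$$

Let $\tilde m_t$ and $\tilde u_t$ follow (4) with $A_t+\Xi_t$ in place of $A_t$. Then $\tilde m_t$ is $\mathcal F_t$-measurable. On $\bigcap_t\Omega_t$, the estimator before truncation equals $\tilde u_T$.

### A.2 Lemmas

The first lemma is a version of the inequality of Pinelis (1994), with predictable bounds.

**Lemma A.1 (Martingales).** Let $(\xi_i)$ be a finite martingale difference sequence in a Hilbert space, with $\|\xi_i\|\le\rho_i$ for predictable $\rho_i$. For $r,\rho>0$,

$$
\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge r,\ \sum_i\rho_i^2\le\rho^2\Big)\le2e^{-r^2/(2\rho^2)}.
$$

If $\sum_i\rho_i^2\le\rho^2$ almost surely, then $(E\|\sum_i\xi_i\|^p)^{1/p}\le\sqrt{2p}\,\rho$ for $p\ge2$.

*Proof.* Let $x$ be the partial sum before step $i$. Then $\|x+\xi_i\|^2\le\|x\|^2+\rho_i^2+2\langle x,\xi_i\rangle$. The right side lies in $[(\|x\|-\rho_i)^2,(\|x\|+\rho_i)^2]$, and its conditional mean is the midpoint. The function $a\mapsto\cosh(\tau\sqrt a)$ is convex and increasing, so

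$$
E\{\cosh(\tau\|x+\xi_i\|)\mid\text{past}\}\le\cosh(\tau\|x\|)\cosh(\tau\rho_i)\le\cosh(\tau\|x\|)\,e^{\tau^2\rho_i^2/2}.
$$

Hence $\cosh(\tau\|\sum\xi_i\|)\exp(-\tau^2\sum\rho_i^2/2)$ is a supermartingale. Markov's inequality with $\tau=r/\rho^2$ gives the tail bound. Integrating it gives $E\|\sum\xi_i\|^p\le2(p\rho^2)^{p/2}$. ∎

**Lemma A.2 (Covariances).** The event $\Omega_0$ always holds. For $t\ge1$, $\Pr(\Omega_t^c)\le8\lambda_t^{-1}e^{-n\lambda_t/10}\le C/n$.

*Proof.* We use Tropp (2015, Theorem 7.7.1). It concerns independent centered symmetric matrices with $Z_i\preceq LI$ and $\sum_iEZ_i^2\preceq V$. For $r\ge\|V\|^{1/2}+L/3$, it states that

$$
\Pr\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge r\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{r^2/2}{\|V\|+Lr/3}\Big).
$$

Drop the index $t$. Put $\bar z=(\Sigma+\lambda)^{-1/2}z$, $\bar\Sigma=E(\bar z\otimes\bar z)\preceq I$ and $Z_i=\bar\Sigma-\bar z_i\otimes\bar z_i$. Then $\Omega^c=\{\lambda_{\max}(\sum Z_i)>n/2\}$. Since $\|\bar z\|^2\le1/\lambda$, we have $EZ_i^2\preceq\bar\Sigma/\lambda$ and $\operatorname{tr}\bar\Sigma\le1/\lambda$.

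Take $L=1/\lambda$, $r=n/2$ and $V=(n/\lambda)\bar\Sigma'$, where $\bar\Sigma'$ is $\bar\Sigma$ with its top eigenvalue raised to one. Then $\operatorname{tr}V/\|V\|\le2/\lambda$, and the exponent is $-3n\lambda/28$. The condition on $r$ holds if $n\lambda\ge6$, and otherwise the claimed bound exceeds one. In infinite dimensions, project on the leading eigenvectors of $\Sigma$ and let their number increase.

Finally, $\lambda_t\ge1/n$ and $n\lambda_t\ge n^{1-1/\underline c}$ give the bound $C/n$. ∎

Because the truncated error is at most two, Lemma A.2 implies

$$
E\|\hat\theta-\theta_0\|_\infty\le E\sup_d|\tilde u_T-u_T|+CT/n, \tag{5}
$$

where $\sup_d$ runs over dose sequences. Note that $T/n\le\sum_{t\ge1}\varepsilon_t$.

**Lemma A.3 (One step).** Let $\mathcal K$ be any separable Hilbert space, and let $m\in\mathcal H_t\otimes\mathcal K$ be $\mathcal F_t$-measurable. Put

$$
|m|_t=n^{-1/2}\|(\Sigma_t+\lambda_t)^{-1/2}m\|\le\varepsilon_t\|m\|.
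$$

Then $\Xi_tm=\xi_0+\sum_{i=1}^n\xi_i$, where $\|\xi_0\|\le2R|m|_t$. Given $\mathcal F_t$, the terms $\xi_1,\dots,\xi_n$ are independent and centered. They satisfy $\|\xi_i\|\le\rho_i$ for $\mathcal F_t$-measurable $\rho_i$ with $\sum_i\rho_i^2\le8|m|_t^2$. Consequently, for $p\ge2$,

$$
E(\|\Xi_tm\|^p\mid\mathcal F_t)^{1/p}\le(2R+4\sqrt p)\,\varepsilon_t\|m\|. \tag{6}
$$

*Proof.* Off $\Omega_t$, set all terms to zero. On $\Omega_t$, drop the index $t$ and write $\hat\Sigma_\lambda=\hat\Sigma+\lambda$. Then $\|\hat\Sigma_\lambda^{-1/2}m\|^2\le2n|m|^2$. Substituting $y_i=Az_i+\zeta_i$ gives

$$
(\hat A-A)m=-\lambda A\hat\Sigma_\lambda^{-1}m+\sum_{i=1}^n\zeta_i\otimes w_i,\qquad w_i=n^{-1}\langle z_i,\hat\Sigma_\lambda^{-1}m\rangle\in\mathcal K,
$$

where the inner product is over the factor $\mathcal H_t$. Take $\xi_i=\zeta_i\otimes w_i$ and $\rho_i=2\|w_i\|$. We have

$$
\sum_i\|w_i\|^2=n^{-1}\|\hat\Sigma^{1/2}\hat\Sigma_\lambda^{-1}m\|^2\le2|m|^2 .
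$$

The remaining term $\xi_0$ vanishes at stage zero. At other stages, let $\alpha=(c-1)/2\le1/2$. Since $\Sigma\preceq2\hat\Sigma_\lambda$, operator monotonicity of $x\mapsto x^{2\alpha}$ gives $\|\Sigma^\alpha\hat\Sigma_\lambda^{-\alpha}\|\le\sqrt2$. Therefore

$$
\|\xi_0\|\le\sqrt2R\lambda\,\|\hat\Sigma_\lambda^{\alpha-1/2}\|\,\|\hat\Sigma_\lambda^{-1/2}m\|\le2R\lambda^{c/2}\sqrt n\,|m|=2R|m| .
$$

Lemma A.1, applied conditionally on $\mathcal F_t$, gives (6). ∎

The next lemma writes chaining as containment in a convex hull, a device found in Talagrand (2014).

**Lemma A.4 (Suprema over doses).** There are $p\ge2$ and $\Gamma\ge1$, depending only on Assumption 3.2, with the following property. Let $F(v_{\ell+1},\dots,v_t)$ be a random bounded multilinear map into a Hilbert space, and let $\mathcal G$ be a $\sigma$-field. Suppose that, for a constant $h$ and all deterministic vectors $v_j$, not necessarily in $V_j$,

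$$
E\{\|F(v_{\ell+1},\dots,v_t)\|^p\mid\mathcal G\}^{1/p}\le h\prod_j\|v_j\|.
$$

Then $E(\sup_{v_j\in V_j}\|F\|^p\mid\mathcal G)^{1/p}\le\Gamma^{t-\ell}h$.

*Proof.* By Assumption 3.2, there is $r\ge1$ such that each $V_j$ contains, for every $i\ge0$, a $2^{-i}$-net of at most $2^{r(i+1)}$ points. Let $\pi_iv$ be a nearest net point to $v$, and let $\pi_{-1}v=0$. The increments $\pi_iv-\pi_{i-1}v$ have norm at most $3\cdot2^{-i}$ and take at most $2^{2r(i+1)}$ values.

Let $\mathcal C_j$ collect the vectors $4\cdot2^{i/2}(\pi_iv-\pi_{i-1}v)$ over all $i$ and $v$. With $p=4r+2$,

$$
\sum_{a\in\mathcal C_j}\|a\|^p\le12^p\sum_{i\ge0}2^{2r(i+1)-pi/2}=12^p\,2^{2r+1}=:\Gamma^p.
$$

Each $v\in V_j$ is a series in elements of $\mathcal C_j$ with coefficients $2^{-i/2}/4$, which sum to less than one. By multilinearity,

$$
\sup\|F\|^p\le\sum_{a_{\ell+1}\in\mathcal C_{\ell+1}}\cdots\sum_{a_t\in\mathcal C_t}\|F(a_{\ell+1},\dots,a_t)\|^p.
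$$

Now take conditional expectations. ∎

From here on, $p$ and $\Gamma$ are fixed as in Lemma A.4. Write

$$
\eta_t=(2R+4\sqrt p)\varepsilon_t,\qquad [\![F]\!]=\Big\{E\sup_d\|F(d)\|^p\Big\}^{1/p},\qquad \Phi_{\ell,t}=A_tJ_t\cdots A_\ell J_\ell,
$$

with $\Phi_{t+1,t}$ the identity.

**Lemma A.5 (Products of true transitions).** In the setting of Theorem 5.2, let $B=R^{1/(\underline c-1)}$ and $k_0=\lceil1/(\underline c-1)\rceil$.

1. For all dose sequences and $1\le\ell\le t\le T$, we have $\|\Phi_{\ell,t}\|\le B$.
2. For $\ell\ge1$, $t=\ell+k_0-1\le T$ and arbitrary vectors $v_j$,
$$\|A_tJ_t\cdots J_{\ell+1}A_\ell\|_{\mathcal L_2}\le R^{k_0}\prod_{j=\ell+1}^t\|v_j\|.$$

*Proof.* For part 1, let $f_{t+1}$ be a unit vector in the space containing $y_t$. It represents a function of $S_{t+1}$ bounded by one; when $t=T$, this function is $\pm Y$. For $j\le t$, define $g_j=A_j^*f_{j+1}$ and $f_j=J_j^*g_j$. As functions,

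$$
g_j(d,s)=E\{f_{j+1}(S_{j+1})\mid D_j=d,S_j=s\},\qquad f_j=g_j(d_j,\cdot).
$$

By induction, all these functions are bounded by one. Hence $\|\Sigma_j^{1/2}g_j\|^2=E\{g_j(D_j,S_j)^2\}\le1$.

By Assumption 3.3, $g_j=\Sigma_j^{(c_j-1)/2}h$ with $\|h\|\le R\|f_{j+1}\|$. Hölder's inequality in an eigenbasis of $\Sigma_j$, which is the usual interpolation inequality (Engl et al., 1996), gives

$$
\|f_j\|\le\|g_j\|\le\|\Sigma_j^{1/2}g_j\|^{1-1/c_j}\|h\|^{1/c_j}\le(R\|f_{j+1}\|)^{1/c_j}.
$$

Since $B\ge1$ and $RB=B^{\underline c}$, the bound $\|f_{j+1}\|\le B$ implies $\|f_j\|\le B$. Thus $\|\Phi_{\ell,t}^*f_{t+1}\|=\|f_\ell\|\le B$.

For part 2, the Schatten norm of order $2k_0$ of $A_j$ is at most $R\{\operatorname{tr}\Sigma_j^{k_0(c_j-1)}\}^{1/(2k_0)}$. This is at most $R$, because $k_0(c_j-1)\ge1$ and $\operatorname{tr}\Sigma_j\le1$. Apply Hölder's inequality for Schatten norms to the $k_0$ factors, using $\|J_j\|=\|v_j\|$. ∎

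### A.3 Main results

**Proof of the upper bounds in Theorems 4.1 and 5.1.** The difference $\tilde u_2-u_2$ is the sum of the seven products $L_2J_2L_1J_1L_0$ in which each $L_t$ is $A_t$ or $\Xi_t$, and at least one is $\Xi_t$. The vector to the right of $L_t$ is $\mathcal F_t$-measurable.

Fix $v_1,v_2$ and condition successively on $\mathcal F_2$, $\mathcal F_1$ and $\mathcal F_0$. By (6), each $\Xi_t$ multiplies the $L^p$ norm by at most $\eta_t$. Each $A_t$ multiplies it by at most $R$. Lemma A.4 then gives

$$
[\![\tilde u_2-u_2]\!]\le\Gamma^2\Big\{\prod_{t=0}^2(R+\eta_t)-R^3\Big\}\le C(\varepsilon_1+\varepsilon_2).
$$

Conclude by (5). ∎

The same argument proves Remark 5.1. For incremental responses, replace the last dose feature by its derivative, rescaled to have norm at most one. For distribution embeddings, take $y_2=\phi(Y)$. Under distribution shift, run stages 0 and 1 on the shifted sample. Then let $\mathcal F_2$ be generated by that sample together with the regressors of the original sample.

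**Proof of Theorem 5.2, part 1.** Let $H=\sum_{j=0}^{k_0}(\Gamma R)^j$. We may assume

$$
4BH\Gamma\sum_{t=0}^T\eta_t\le1. \tag{7}
$$

Otherwise $\sum_{t\ge1}\varepsilon_t\ge1/C$, and the claim follows because the error is at most two.

Let $e_t=\Xi_t\tilde m_t$. Then $\tilde u_0-u_0=e_0$ and $\tilde u_t-u_t=A_tJ_t(\tilde u_{t-1}-u_{t-1})+e_t$. Hence

$$
\tilde u_t-u_t=\sum_{j=0}^t\Phi_{j+1,t}\,e_j. \tag{8}
$$

Steps 1–3 prove the following claim: if $[\![\tilde m_\ell]\!]\le2$ for all $\ell\le t$, then $[\![e_t]\!]\le4H\Gamma\eta_t$.

*Step 1: a stopped expansion.* Starting from $e_t=\Xi_t\tilde m_t$, repeatedly substitute

$$
\tilde m_\ell=J_\ell A_{\ell-1}\tilde m_{\ell-1}+J_\ell\Xi_{\ell-1}\tilde m_{\ell-1}.
$$

Each resulting term has the form $U\tilde m_\ell$, where

$$
U=L_tJ_tL_{t-1}\cdots J_{\ell+1}L_\ell,\qquad L_t=\Xi_t,\qquad L_j\in\{A_j,\Xi_j\}.
$$

Call $U$ a word with letters $L_j$. Stop expanding a term as soon as $\ell=0$, or its $k_0$ rightmost letters are all of type $A$. This writes $e_t$ as a finite sum over distinct words. Give each word the weight $\omega(U)$, the product of $\Gamma\eta_j$ for each letter $\Xi_j$ and $\Gamma R$ for each letter $A_j$.

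*Step 2: one word.* We show that

$$
E\Big(\sup_d\|U\|_{\mathcal L_2}^p\ \Big|\ \mathcal F_\ell\Big)^{1/p}\le\omega(U). \tag{9}
$$

Fix arbitrary unit vectors $v_{\ell+1},\dots,v_t$, and build $U$ from the right. If $\ell\ge1$, start with the $k_0$ rightmost letters. By Lemma A.5, they form a deterministic operator with Hilbert–Schmidt norm at most $R^{k_0}$. If $\ell=0$, start with the identity on $\mathbb R$, which has Hilbert–Schmidt norm one.

For each further letter $L_j$, the operator to its right is an $\mathcal F_j$-measurable Hilbert–Schmidt operator from $\mathcal H_\ell$ to $\mathcal H_j$. It is therefore an element of $\mathcal H_j\otimes\mathcal H_\ell$. By (6) with $\mathcal K=\mathcal H_\ell$ and the tower property, a letter $\Xi_j$ multiplies the conditional $L^p$ norm by at most $\eta_j$. A letter $A_j$ multiplies it by at most $R$. Lemma A.4 supplies the supremum at the cost of $\Gamma^{t-\ell}$, which proves (9).

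Now $\|U\tilde m_\ell\|\le\|U\|_{\mathcal L_2}\|\tilde m_\ell\|$, and $\sup_d\|\tilde m_\ell\|$ is $\mathcal F_\ell$-measurable. Thus

$$
[\![U\tilde m_\ell]\!]\le\omega(U)[\![\tilde m_\ell]\!]\le2\omega(U).
$$

*Step 3: summing the words.* Read from the left, each word splits uniquely into blocks, each consisting of one $\Xi$ followed by between $0$ and $k_0$ letters $A$. The possible first blocks have total weight at most $H\Gamma\eta_t$. At any later position, the possible blocks have total weight at most $H\Gamma\max_j\eta_j$, which is at most $1/2$ by (7). Hence

$$
\sum_U\omega(U)\le H\Gamma\eta_t\sum_{i\ge0}2^{-i}=2H\Gamma\eta_t .
$$

This proves the claim.

*Step 4: induction.* We have $[\![\tilde m_0]\!]=1$. Suppose $[\![\tilde m_\ell]\!]\le2$ for all $\ell\le t$. The claim, Lemma A.5, (8) and (7) give

$$
[\![\tilde u_t-u_t]\!]\le4BH\Gamma\sum_{j=0}^t\eta_j\le1.
$$

Since $\|u_t\|\le1$, it follows that $[\![\tilde m_{t+1}]\!]\le2$ when $t<T$. The display therefore holds at $t=T$, and (5) completes the proof. ∎

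**Proof of Theorem 6.1.** Let $\Delta=(\Lambda N/n)^{1/2}$. Identity (8) holds for all three algorithms. So does the bound $\|\Phi_{\ell,t}\|\le B$, if we take $B=R^2$ for Algorithms 4.1 and 5.1.

*Step 1: $|m_t|_t\le\Delta$.* This is clear for $t=0$. For $t\ge1$, we have $m_t=\phi(d)\otimes h$ with $h=\int\phi(s)\otimes\psi(s)\,\mathrm dQ_t(s)$. Here $\psi=\phi$ at the stage that carries an extra baseline feature, and $\psi=1$ otherwise.

View any $f$ in the space containing $m_t$ as a vector valued function of $(d,s)$. Holding $h$ fixed, define

$$
g(d')=\langle f,\phi(d')\otimes h\rangle=\int\langle f(d',s),\psi(s)\rangle\,\mathrm dQ_t(s).
$$

Then $\|g\|\le\|f\|$. By Jensen's inequality and Assumption 6.1, $\int g^2\,\mathrm d\nu_t\le\Lambda\langle f,\Sigma_tf\rangle$. By Cauchy–Schwarz,

$$
\langle f,m_t\rangle^2=g(d)^2\le N\langle g,(\Sigma_{\nu_t}+\lambda_t)g\rangle\le\Lambda N\langle f,(\Sigma_t+\lambda_t)f\rangle .
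$$

Take $f=(\Sigma_t+\lambda_t)^{-1}m_t$.

*Step 2: rounded doses.* Fix one of the at most $n^{CT}$ rounded dose sequences. Decompose $e_j=\xi_{j0}+\sum_{i\ge1}\xi_{ji}$ by Lemma A.3, and put

$$
Z_t=\sum_{j=0}^t\sum_{i=1}^n\Phi_{j+1,t}\,\xi_{ji}.
$$

Order the terms lexicographically, passing from $\mathcal F_j$ to $\mathcal F_{j+1}$ one unit at a time. They are martingale differences, with predictable bounds whose squares sum to at most $8B^2\sum_{j\le t}|\tilde m_j|_j^2$.

Apply Lemma A.1 with $\rho^2=32B^2(T+1)\Delta^2$ and $r=C\rho\sqrt{T\log n}$. A union bound gives an event of probability at least $1-1/n$ on which, for all rounded sequences and all $t$, the condition $\max_{j\le t}|\tilde m_j|_j\le2\Delta$ implies $\|Z_t\|\le r$. By (8), this condition then also implies

$$
\|\tilde u_t-u_t\|\le4BR(T+1)\Delta+r\le C_1T\Delta\sqrt{\log n}, \tag{10}
$$

where $C_1$ is a constant of the same kind as $C$.

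Suppose $C_1T\sqrt{\log n}\max_t\varepsilon_t\le1$. For $t<T$, Step 1 and (10) give

$$
|\tilde m_{t+1}|_{t+1}\le\Delta+\varepsilon_{t+1}\|\tilde u_t-u_t\|\le2\Delta .
$$

Since $|\tilde m_0|_0\le\Delta$, induction proves (10) at $t=T$.

*Step 3: all doses.* Rounding moves each $v_t$ by at most $2n^{-1/2}$. Change one $v_t$ at a time in $\theta_0=\Phi_{t+1,T}A_t(v_t\otimes u_{t-1})$. This shows that rounding moves $\theta_0$ by at most $2BRTn^{-1/2}\le CT\Delta$. The exceptional events of Step 2 and Lemma A.2 add at most $CT/n$ to the risk. ∎

## B Lower bound proofs

We use the two point and hypercube methods of Le Cam and Assouad (Tsybakov, 2009).

### B.1 Kernels and designs

Let $\mathcal D=(-1,1)$ and $\chi(d)=\operatorname{sign}(d)(2|d|-1)_+$, so that $|\chi(d)|\le|d|$. All variables other than doses take values in $\{-1,1\}$. Use the features

$$
\phi(d)=(1,|d|,\chi(d))/\sqrt3,\qquad \phi(s)=(1,s)/\sqrt2 .
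$$

The second is the indicator kernel, which is characteristic. Assumptions 3.1 and 3.2 hold.

For $\tau\in(0,1/2]$, let $f_\tau$ be the density equal to $1-\tau$ when $|d|\le1/2$, and to $4\tau(1-|d|)$ when $1/2<|d|<1$. For $D\sim f_\tau$, direct integration gives

$$
E\{\chi(D)\}=0,\qquad E\{\chi(D)^2\}=\frac\tau6,\qquad E\Big\{\frac{\chi(D)^2}{1-|D|}\Big\}=\frac{4\tau}3. \tag{11}
$$

By symmetry, $\chi(D)$ is orthogonal to $1$ and $|D|$. Also $f_\tau\ge1/2$ on $[-1/2,1/2]$. Hence $E\{\phi(D)\otimes\phi(D)\}$ dominates an absolute constant times $\operatorname{diag}(1,1,\tau)$.

**Smoothness.** In every regression below, the binary regressors take each of their values with probability at least $1/8$ given the doses. Any additional dose in the regressor is independent with density $f_{1/2}$. Thus $\Sigma\succeq a_0\Sigma'$ for an absolute constant $a_0\in(0,1]$. Here $\Sigma'$ is diagonal, with entry $\tau$ on the coordinates containing $\chi(D)$ and entry one elsewhere.

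With $\alpha=(c-1)/2\le1/2$, operator monotonicity gives

$$
\|A\Sigma^{-\alpha}\|_{\mathcal L_2}\le a_0^{-1/2}\|A(\Sigma')^{-\alpha}\|_{\mathcal L_2}.
$$

Suppose the conditional mean of the binary response is a linear combination of the unnormalized coordinates with coefficients at most one in absolute value. Suppose also that the coefficients on coordinates containing $\chi(D)$ are at most $(2\tau)^\alpha$ in absolute value. Then Assumption 3.3 holds with $\|G\|_{\mathcal L_2}\le R_0$, an absolute constant. When $\tau=\lambda_t/2$ and $c=c_t$, the permitted coefficient is $(2\tau)^\alpha=\varepsilon_t$.

Every $\Sigma$ below has rank at most $36$, so its $j$th eigenvalue is at most $36^bj^{-b}$ for every $b$. Every law below can be generated by structural equations with independent errors and has positive dose densities. The identifying assumptions therefore hold.

**Information.** Two laws on $\{-1,1\}$ with means $\mu$ and $\mu'$ have Kullback–Leibler divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. Consider two models that differ only in one conditional mean, and only by the sign of a term $\beta\chi(D)$. Suppose that $D\sim f_{\lambda_t/2}$, that $0\le\beta\le\varepsilon_t/4$, and that both means are bounded by $|D|$ in absolute value.

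By the chain rule, (11) and $n\lambda_t\varepsilon_t^2=1$, the divergence between the two laws of the sample is at most

$$
4n\beta^2E\Big\{\frac{\chi(D)^2}{1-|D|}\Big\}=\frac83n\lambda_t\beta^2\le\frac16. \tag{12}
$$

By Pinsker's inequality, their total variation distance is below $1/2$. Every test between them thus has average error probability at least $1/4$.

### B.2 Main results

**Proof of the lower bounds in Theorems 4.1 and 5.1.** Fix $t\in\{1,2\}$, $\beta=\varepsilon_t/4$ and $\sigma\in\{-1,1\}$. Let $X$ be uniform, and let $D\sim f_{\lambda_t/2}$ be independent of $X$.

- If $t=1$, set $E(M\mid D,X)=\sigma\beta\chi(D)$ and $E(Y\mid D,M,X)=M/2$.
- If $t=2$, set $E(M\mid D,X)=0$ and $E(Y\mid D,M,X)=\sigma\beta\chi(D)$.

Only regression $t$ involves $\chi$, so both smoothness conditions hold by Section B.1. The curve $\theta_0^{ME}(d,d)$ equals $\sigma\beta\chi(d)/2$ in the first case and $\sigma\beta\chi(d)$ in the second. The two signs thus give targets at least $\beta$ apart in supremum norm.

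By (12), every estimator has risk at least $(\beta/2)(1/4)=\varepsilon_t/32$ under one of the signs. Choosing the worse $t$ gives $(\varepsilon_1+\varepsilon_2)/64$.

For Theorem 5.1, set $(X_1,D_1,X_2)=(X,D,M)$, and add an independent dose $D_2\sim f_{1/2}$ that has no effect. Then $\theta_0^{GF}(d_1,d_2)=\theta_0^{ME}(d_1,d_1)$, and the same argument applies. ∎

**Proof of Theorem 5.2, part 2.** Put

$$
\beta_t=\frac{\varepsilon_t}{4\max(1,\sum_{j=1}^T\varepsilon_j)},\qquad\text{so that}\qquad\sum_{t=1}^T\beta_t=\frac14\min\Big(1,\sum_{t=1}^T\varepsilon_t\Big).
$$

For $\sigma\in\{-1,1\}^T$, define a law as follows. Let $S_1$ be uniform, draw $D_t\sim f_{\lambda_t/2}$ independently of the past, and set

$$
E(S_{t+1}\mid S_{1:t},D_{1:t})=(1-\beta_t)|D_t|S_t+\sigma_t\beta_t\chi(D_t),\qquad Y=S_{T+1}.
$$

Moderate doses make the next state noisy, which hides $\sigma_t$. Extreme doses preserve the state, which lets the small effects accumulate.

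The conditional mean is bounded by $|D_t|$ in absolute value. By (11), each $S_t$ is uniform, and it is independent of $D_t$. Section B.1 therefore verifies Assumption 3.3 at every stage, and each $\Sigma_t$ has rank six. It also shows that (12) applies to any two sign vectors that differ in one coordinate.

Write $\theta_\sigma$ for the response curve. As $d_{1:T}$ tends to a corner $a\in\{-1,1\}^T$,

$$
\theta_\sigma(d_{1:T})\to\sum_{t=1}^T\sigma_ta_t\beta_t\prod_{j>t}(1-\beta_j).
$$

Each product is at least $3/4$. Choosing $a=\sigma$ gives

$$
\|\theta_\sigma-\theta_{\sigma'}\|_\infty\ge\frac32\sum_{t=1}^T\beta_t1(\sigma_t\ne\sigma_t').
$$

Given any estimator $\check\theta$, let $\check\sigma$ minimize $\|\check\theta-\theta_{\sigma'}\|_\infty$ over $\sigma'$. The triangle inequality yields

$$
\|\check\theta-\theta_\sigma\|_\infty\ge\frac12\|\theta_{\check\sigma}-\theta_\sigma\|_\infty\ge\frac34\sum_{t=1}^T\beta_t1(\check\sigma_t\ne\sigma_t).
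$$

Draw $\sigma$ uniformly. Conditioning on the other signs and using (12), each event $\{\check\sigma_t\ne\sigma_t\}$ has probability at least $1/4$. The average risk, and hence the maximum risk, is at least

$$
\frac3{16}\sum_{t=1}^T\beta_t=\frac3{64}\min\Big(1,\sum_{t=1}^T\varepsilon_t\Big).\qquad∎
$$
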